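# Minimax Generalization from Posterior Samples in Soft-Robust Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian methods for robust batch reinforcement learning optimize a policy against finitely many models drawn from a posterior. Lobo, Ghavamzadeh and Petrik (2020) left open how well soft-robust policies generalize beyond these models. We answer this question for finite MDPs and arbitrary posteriors. Their static and non-rectangular objectives can require a number of models linear in the number of states, whereas their rectangular objective requires only a logarithmic number. For the rectangular objective, we determine the minimax error, up to logarithmic factors, jointly in the horizon, both risk parameters, the number of models, and the number of transitions simulated from each model. Solving the sampled robust MDP does not attain this error. Our algorithm does, and it certifies a lower bound on the value of its policy. It rests on a general way of running any monotone dynamic program on logarithmically many batches of samples.

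## 1 Introduction

In batch reinforcement learning (RL), logged data determine the transition model only approximately, and a posterior distribution describes the remaining uncertainty. The *soft-robust criterion* of Lobo et al. (2020) scores a policy by a mixture of its mean performance and its conditional value at risk (CVaR) under this posterior. They study a static objective, a dynamic approximation of it, and a rectangular relaxation that is solved by soft-robust value iteration (SRVI). In each case, the posterior is replaced by $N$ sampled models. In their continuous domain, each model is in turn replaced by $m$ simulated transitions. They observe that trends on the training models do not fully carry over to test models, and they leave generalization open (their Section 6.2).

The standard theory of RL with a generative model does not settle this question, for three reasons. *First*, one posterior sample specifies the transitions of all state–action pairs, and these can be arbitrarily dependent. Leave-one-out analyses need them to be independent. *Second*, the soft-robust update is nonlinear in the posterior and maximizes over randomized decisions. *Third*, simulation noise resembles model uncertainty, but only the latter should be penalized.

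We show that the minimax loss for the rectangular objective is, up to logarithmic factors,

$$
\min\Bigl\{H,\ \sqrt{H^3\,\Gamma}\Bigr\},\qquad \Gamma=\Gamma_1(N)+\Gamma_2(m),
$$

where

$$
\Gamma_1(N)=\frac1N+\frac{\lambda^2}{\bigl(\lambda(1-\lambda)+1/H\bigr)\max\{\beta N,1\}},\qquad
\Gamma_2(m)=\frac{\lambda^2}{(\lambda+\beta+1/H)\,m}. \tag{1.1}
$$

Here $H$ is the effective horizon, $\lambda$ is the weight on CVaR, and $\beta$ is its tail probability. The result holds for every $N$ and $m$, with no assumption on the posterior.

This gives statistical reasons for two design choices that Lobo et al. made on other grounds. *First*, keeping a constant weight on the mean saves a factor of $H$ in the number of models, compared with pure CVaR. *Second*, rectangularization reduces the dependence on the number of states from at least linear to logarithmic.

Section 3 shows where generalization fails. Section 4 derives the algorithm, and Section 5 states the matching bounds. Appendix F discusses related work and the origins of our tools.

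## 2 Preliminaries

Consider an MDP with $S$ states, $A$ actions, known rewards $r(s,a,s')\in[0,1]$, initial distribution $p_0$, and discount factor $\gamma\in[1/2,1)$. Policies are stationary and may be randomized. The expected discounted return of a policy $\pi$ in a transition model $P$ is $\rho(\pi,P)$. The posterior $f$ is an arbitrary Borel distribution over transition models. Inequalities, maxima and scalar functions act on vectors coordinatewise.

**Soft-robust risk.** Fix a weight $\lambda\in[0,1]$ and a confidence level $\alpha\in[1/2,1)$. Put $H=1/(1-\gamma)$, $\mu=1-\lambda$ and $\beta=1-\alpha$. Define the concave function

$$
\ell_q(x)=\mu x+\lambda\Bigl(q-\frac{(q-x)_+}{\beta}\Bigr)=\min_{0\le\zeta\le1/\beta}\bigl\{(\mu+\lambda\zeta)x+\lambda(1-\zeta)q\bigr\}. \tag{2.1}
$$

For a bounded random variable $Z$ under a distribution $g$, the standard representations of CVaR give

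$$
\mathcal R_g[Z]:=\mu\,\mathbb E_g[Z]+\lambda\operatorname{CVaR}^\alpha_g[Z]=\max_q\mathbb E_g[\ell_q(Z)]=\min_\xi\mathbb E_g[\xi Z]. \tag{2.2}
$$

The minimum is over *admissible weights* $\xi=\mu+\lambda\zeta$, where $0\le\zeta\le1/\beta$ and $\mathbb E_g\zeta=1$ (Rockafellar and Uryasev, 2000; Shapiro et al., 2014).

**Three objectives.** The static and dynamic objectives of Lobo et al. are

$$
\rho^S(\pi)=\mathcal R_f[\rho(\pi,P)],\qquad \rho^D(\pi)=\min_\xi\rho\bigl(\pi,\mathbb E_f[\xi P]\bigr).
$$

Their S-rectangular objective lets $\xi$ depend on the state. For a state $s$, which we suppress in the notation, an array $y=(y_a)_a\in\mathbb R^{A\times S}$, and a distribution $d$ over actions, let

$$
G^d_g(y)=\mathcal R_g\Bigl[\sum_a d_aP_{s,a}^\top y_a\Bigr],\qquad G_g(y)=\max_dG_g^d(y).
$$

Both maps are monotone and positively homogeneous in $y$, and both commute with adding a constant. The first is concave in $d$. Given a value function $v$, write $z_a=r_{s,a}+\gamma v$. The Bellman operators

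$$
(T^\pi v)(s)=G_f^{\pi(s)}(z),\qquad (Tv)(s)=G_f(z)
$$

are monotone $\gamma$-contractions, with fixed points $v^\pi\le v^\star$. The rectangular objective is $\rho^R(\pi)=p_0^\top v^\pi$. The *loss* of a policy for an objective is its suboptimality under $f$.

**Sampling model.** Models $P^1,\dots,P^N$ are drawn independently from $f$. For each model, a fixed simulator produces $m$ conditionally i.i.d. tables. A table lists one next state for every pair $(s,a)$, distributed as $P^i_{s,a}$. Entries within a table may be dependent. The learner sees only the tables. They define empirical transition models $\tilde P^1,\dots,\tilde P^N$, which are i.i.d. with a law that we call $\tilde f$. When $m=\infty$, the learner sees the models exactly, so $\tilde f=f$ and $\Gamma_2=0$.

## 3 Limits of Generalization

In this section, we show that generalization depends on both the objective and the algorithm. The two non-rectangular objectives are hard to learn, even with unlimited computation.

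**Proposition 3.1.** *Let $m=\infty$. For every $N$ and every algorithm, there is a problem with $4N+6$ states and two actions on which the expected loss is at least $H/32$ for $\rho^S$ and at least $\lambda^2H/32$ for $\rho^D$.*

For the rectangular objective, the natural method is to solve the robust MDP in which $f$ is replaced by the empirical distribution of the models. This is what SRVI computes with tabular features.

**Proposition 3.2.** *Let $\lambda<1$ and $m=\infty$. For every $N$, there is a problem with two actions and $\operatorname{poly}(N,H,1/\mu)$ states on which, with probability one, every policy that is optimal at all states of the sampled robust MDP has $\rho^R$-loss at least $\frac1{192}\min\{H,\mu H^3/N\}$.*

Both proofs are in Appendix C. For fixed $\lambda<1$ and $\alpha$, Proposition 3.2 says that SRVI needs order $H^2$ models before its loss is a small fraction of $H$. We will see that $\tilde O(H)$ models suffice. In the example, the agent repeatedly pays to reach a state that is valuable only if the model that led there is drawn again. This happens at rate $1/N$ in the sample, but almost never under the posterior.

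## 4 Dyadic Soft-Robust Optimization

Reusing all models in every iteration causes the failure above, while drawing fresh models in every iteration splits them into at least $H$ batches. Section 4.1 shows that logarithmically many batches suffice. Section 4.2 constructs the operators that this requires, and Section 4.3 gives the algorithm. The proofs are in Appendix D.

### 4.1 Reusing Samples in Monotone Iterations

The following theorem assumes neither linearity nor contraction, and it allows any dependence between coordinates.

**Theorem 4.1.** *Let $F_0\ge F_1\ge\dots\ge F_{J+1}$ be deterministic monotone maps of $[0,H]^S$ into itself. Let $\hat F_0,\dots,\hat F_J$ be independent random monotone maps of the same set into itself. Suppose that, for every $j$ and every fixed $v$,*

$$
\mathbb P\bigl[F_{j+1}v\le\hat F_jv\le F_jv\bigr]\ge1-p. \tag{4.1}
$$

*Set $v_0=0$. For $k=1,\dots,2^J$, let $2^j$ be the largest power of two dividing $k$, and set*

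$$
v_k=\hat F_j^{\,2^j}\,v_{k-2^j}. \tag{4.2}
$$

*Then, with probability at least $1-2(J+1)2^Jp$, the vector $u=\max_kv_k$ satisfies*

$$
F_{J+1}^{\,2^J}\,0\ \le\ u\ \le\ F_0u .
$$

The first inequality says that $u$ is at least the result of $2^J$ steps of the most pessimistic iteration. The second says that $u$ satisfies a Bellman inequality for the *population* operator $F_0$. This inequality lets us extract a policy without losing another factor of $H$.

### 4.2 Pessimistic Soft-Robust Operators

To apply the theorem, we need pessimistic updates that account for variance and remain monotone. We obtain them from a slightly concave utility. For $\theta>0$, let

$$
\varphi_\theta(x)=\frac{1-e^{-\theta x}}{\theta},\qquad (B_{g,\theta}v)(s)=\varphi_\theta^{-1}\bigl(G_g(\varphi_\theta(z))\bigr).
$$

The operator $B_{g,\theta}$ is monotone and preserves $[0,H]^S$. For an empirical distribution $g$, it is computed by the linear program (4.8) of Lobo et al., with $z$ replaced by $\varphi_\theta(z)$.

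Throughout this subsection, $\hat g$ is the empirical distribution of $n$ independent draws from $g$, and

$$
L\ge\max\{2,\ln(1/\beta)\},\quad 0<\eta H\le\tfrac15,\quad \eta^2H\ge L\max\{\Gamma_1(n),\Gamma_2(m)\},\quad b=4100\,\eta H. \tag{4.3}
$$

The next two lemmas show that a small quadratic correction absorbs each source of error.

**Lemma 4.2 (Sampled models).** *Fix a state and $y\in[-2H,2H]^{A\times S}$.*

*(a) With probability at least $1-e^{-L}$, we have $G_{\hat g}(y+\frac\eta4y^2)\ge G_g(y)-b/2$.*

*(b) One pass over the draws computes a distribution $\bar d$ over actions such that, with probability at least $1-13AHe^{-L}$, we have $G^{\bar d}_g(y)\ge G_{\hat g}(y-\frac\eta4y^2)-b/2$.*

**Lemma 4.3 (Simulated transitions).** *For every state, every $d$, and every $y\in[-2H,2H]^{A\times S}$,*

$$
G^d_{\tilde f}(y)\le G^d_f(y),\qquad G_{\tilde f}\bigl(y+\tfrac\eta4y^2\bigr)\ge G_f(y)-b/2 .
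$$

Increasing $\theta$ by $\eta$ supplies the quadratic correction, which yields the comparisons that Theorem 4.1 needs.

**Proposition 4.4.** *Fix $v\in[0,H]^S$ and $\theta>0$ with $(\theta+\eta)H\le1/5$. Then:*

*(a) $B_{\hat g,\theta}v\ge B_{g,\theta+\eta}v-b$ with probability at least $1-Se^{-L}$.*

*(b) $B_{g,\theta}v\ge B_{\hat g,\theta+\eta}v-b$ with probability at least $1-13SAHe^{-L}$.*

*(c) $B_{\tilde f,\theta}v\ge B_{f,\theta+\eta}v-b$.*

### 4.3 Dyadic Soft-Robust Value Iteration

**Algorithm 4.1 (Dyadic SRVI).** The input is $\tilde P^1,\dots,\tilde P^N$ and a failure probability $\delta\in(0,1)$.

1. Set
$$
J=\lceil\log_2(H\ln(eN))\rceil,\quad L=\ln\frac{42(J+1)2^JSAH}{\beta\delta},\quad \eta=\sqrt{\frac{2(J+2)L\,\Gamma}{H}},\quad b=4100\,\eta H .
$$
If $(2J+5)\eta H>1/5$, return any policy and $\underline v=0$.
2. Form $J+2$ disjoint batches of $n=\lfloor N/(J+2)\rfloor$ models, with empirical distributions $\hat g_0,\dots,\hat g_{J+1}$.
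3. Compute $u=\max_kv_k$ from (4.2), using
$$
\hat F_jv=\bigl(B_{\hat g_j,(2j+3)\eta}\,v-(2j+1)b\bigr)_+,\qquad j=0,\dots,J.
$$
4. At each state $s$, let $\hat\pi(s)$ be the distribution $\bar d$ of Lemma 4.2(b), computed from the last batch with $y_a=r_{s,a}+\gamma u-u(s)$.
5. Return $\hat\pi$ and the certificate $\underline v=u-bH$.

The algorithm performs at most $(J+1)2^J=\tilde O(H)$ Bellman sweeps, which is the order required by ordinary value iteration.

## 5 Generalization Error

We can now state the main result. Its proof and that of the matching lower bound are in Appendix E.

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for every posterior, every $N\ge1$ and every $m\in\{1,2,\dots,\infty\}$. With probability at least $1-\delta$, the output of Algorithm 4.1 satisfies*

$$
\underline v\ \le\ v^{\hat\pi}\ \le\ v^\star\ \le\ \underline v+C\sqrt{J^3L}\cdot\sqrt{H^3\,\Gamma}.
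$$

On this event, the reported value $p_0^\top\underline v$ does not overstate $\rho^R(\hat\pi)$. The numbers of states and actions enter only through the logarithm $L$.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that the following holds for all $\gamma,\lambda,\alpha,N,m$ as in Section 2. For every algorithm, there is a problem with $O(H^2)$ states and two actions on which the expected $\rho^R$-loss is at least*

$$
\frac{c}{\ln(NH)}\,\min\Bigl\{H,\sqrt{H^3\,\Gamma}\Bigr\}.
$$

*When $m=\infty$, the factor $1/\ln(NH)$ can be omitted.*

The two theorems give the following necessary and sufficient budgets for loss $\epsilon$. Logarithmic factors are omitted, and $\epsilon$ may be as large as $H$ divided by a logarithmic factor.

| Criterion | Models $N$ | Transitions $m$ per model and pair |
|---|---|---|
| Mean, $\lambda=0$ | $H^3/\epsilon^2$ | $1$ |
| Soft-robust, fixed $\lambda\in(0,1)$ | $H^3/(\beta\epsilon^2)$ | $H^3/\epsilon^2$ |
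| Nearly robust, $1/H\le1-\lambda\le1/2$ | $H^3/((1-\lambda)\beta\epsilon^2)$ | $H^3/\epsilon^2$ |
| Pure CVaR, $\lambda=1$ | $H^4/(\beta\epsilon^2)$ | $H^3/\epsilon^2$ |

Informally, pure CVaR gives no weight to models just outside its tail, so a small sampling error can introduce transitions that the worst case would otherwise never make. A weight on the mean keeps these transitions present and limits their relative effect.

## 6 Conclusion

We determined, up to logarithmic factors, how many posterior models and simulated transitions the rectangular soft-robust objective requires, and we showed that the other two objectives can require exponentially more models. Our results concern finite MDPs and independent posterior draws. They do not cover linear value function approximation, and they do not bound the gap between the rectangular and static objectives. The optimal total simulation budget remains open when different models may receive different numbers of transitions.

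## References

- Agarwal, A., Kakade, S., and Yang, L. F. (2020). Model-based reinforcement learning with a generative model is minimax optimal. *COLT*.
- Azar, M. G., Munos, R., and Kappen, H. J. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*.
- Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*.
- Deng, Z., Khan, S., and Zou, S. (2025). Near-optimal sample complexity for iterated CVaR reinforcement learning with a generative model. *AISTATS*.
- Dwork, C., Naor, M., Pitassi, T., and Rothblum, G. (2010). Differential privacy under continual observation. *STOC*.
- Gordy, M., and Juneja, S. (2010). Nested simulation in portfolio risk measurement. *Management Science*.
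- Howard, R., and Matheson, J. (1972). Risk-sensitive Markov decision processes. *Management Science*.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Li, G., Wei, Y., Chi, Y., and Chen, Y. (2020). Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.
- Lobo, E. A., Cousins, C., Zick, Y., and Petrik, M. (2023). Percentile criterion optimization in offline reinforcement learning. *NeurIPS*.
- Lobo, E. A., Ghavamzadeh, M., and Petrik, M. (2020). Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495.
- Ma, W., Chen, Z., and Xu, H. (2024). A Bayesian composite risk approach for stochastic optimal control and Markov decision processes. arXiv:2412.16488.
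- Mortensen, O., and Talebi, M. S. (2026). On the sample complexity of discounted reinforcement learning with optimized certainty equivalents. arXiv:2605.21763.
- Nisan, N. (1992). Pseudorandom generators for space-bounded computation. *Combinatorica*.
- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.
- Rakhlin, A., and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.
- Rockafellar, R. T., and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk*.
- Shapiro, A., Dentcheva, D., and Ruszczyński, A. (2014). *Lectures on Stochastic Programming*. SIAM.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492.
- Zurek, M., and Chen, Y. (2026). Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

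## A SA-Rectangular Soft-Robust MDPs

Theorems 5.1 and 5.2 also hold when $\xi$ may depend on the action. In this case, $G_g$ is the maximum over deterministic decisions. Apply Lemmas 4.2 and 4.3 to each action separately, and let $\bar d$ be an action that maximizes $G^a_{\hat g}(y-\frac\eta4y^2)$. A union bound gives the same failure probabilities, and the rest of the upper bound is unchanged. In the lower bound, all actions at an uncertain state are identical, so the two notions of rectangularity coincide.

## B Auxiliary Results

We repeatedly use

$$
e^{x-x^2}\le1+x\le e^x\le1+x+x^2\qquad\text{for }|x|\le1/2. \tag{B.1}
$$

**Lemma B.1.** *Let $U$ be a bounded random variable. There are a number $q$ with $|q|\le\|U\|_\infty$ and admissible weights $\xi=\mu+\lambda\zeta$ such that*

$$
\ell_q(U)=\xi U+\lambda(1-\zeta)q,\qquad \mathcal R[U]=\mathbb E[\ell_q(U)]=\mathbb E[\xi U],\qquad \lambda\mu q^2\le2\,\mathbb E[\xi U^2].
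$$

*Proof.* Choose $q$ with $\mathbb P[U<q]\le\beta\le\mathbb P[U\le q]$. Let $\zeta$ equal $1/\beta$ on $\{U<q\}$ and $0$ on $\{U>q\}$, and choose its value on $\{U=q\}$ so that $\mathbb E\zeta=1$. The identities follow from (2.1) and (2.2). If $q\ge0$, then $\mathbb E[\xi U^2]\ge\mu q^2\,\mathbb P[U\ge q]\ge\mu q^2/2$. If $q<0$, then $\mathbb E[\xi U^2]\ge\lambda\mathbb E[\zeta U^2]\ge\lambda q^2$. ∎

**Lemma B.2.** *For all $t\in\mathbb R$,*

$$
G_g\bigl(\varphi_\theta(z-t)\bigr)=\varphi_\theta\bigl((B_{g,\theta}v)(s)-t\bigr). \tag{B.2}
$$

*Suppose that $(\theta+\eta)H\le1/5$. For $|x|\le H$ and $\vartheta\in\{\theta,\theta+\eta\}$,*

$$
|\varphi_\vartheta(x)|\le2H,\qquad \varphi_\vartheta'(x)\ge\tfrac12,\qquad \varphi_\theta(x)-\varphi_{\theta+\eta}(x)\ge\tfrac\eta4\varphi_\vartheta(x)^2. \tag{B.3}
$$

*In particular, $B_{g,\theta+\eta}\le B_{g,\theta}$ on $[0,H]^S$.*

*Proof.* Identity (B.2) follows from $\varphi_\theta(x-t)=e^{\theta t}(\varphi_\theta(x)-\varphi_\theta(t))$. On $[-H,H]$, we have $e^{-1/5}\le\varphi'_\vartheta\le e^{1/5}$, which gives the first two bounds in (B.3). For the third,

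$$
\varphi_\theta(x)-\varphi_{\theta+\eta}(x)=\int_0^x t\int_\theta^{\theta+\eta}e^{-\nu t}\,d\nu\,dt\ \ge\ \tfrac\eta2e^{-1/5}x^2\ \ge\ \tfrac\eta2e^{-3/5}\varphi_\vartheta(x)^2 ,
$$

and $e^{-3/5}>1/2$. The last claim follows by applying (B.2) at both parameters with $t=(B_{g,\theta}v)(s)$. ∎

## C Proofs: Section 3

**Proof of Proposition 3.1.** Let $k=4N$. Choose signs $\sigma_1,\dots,\sigma_k$ with $\sigma_{2j}=-\sigma_{2j-1}$, independently and uniformly across the $2N$ pairs. The actions are $\pm1$. The states are $s_1,s_2,c_{+1},c_{-1}$, the integers $1,\dots,k$, an absorbing goal with reward $1$, and an absorbing sink. All other rewards are zero, and $p_0$ is uniform on $\{s_1,s_2\}$.

The posterior is uniform over $k$ deterministic models. In model $i$:

- State $s_1$ leads to $i$, and state $s_2$ leads to $c_{\sigma_i}$.
- At any integer state, action $a$ leads to the goal if $a=\sigma_i$, and otherwise to the sink.
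- State $c_x$ leads to the goal if $x\ne\sigma_i$, and otherwise to the sink.

For a policy $\pi$, let $a_i\in[-1,1]$ be its mean action at state $i$, and put $\chi=\frac1k\sum_i\sigma_ia_i$. The sample reveals at most half of the pairs, so the output of any algorithm has $\mathbb E\chi\le1/2$. Fix signs for which this inequality holds.

In model $i$, the return is $\gamma^2H(1+\sigma_ia_i)/4$. The policy $a=\sigma$ therefore has $\rho^S=\gamma^2H/2$. Since $\mathcal R_f\le\mathbb E_f$, the static loss of $\pi$ is at least $\gamma^2H(1-\chi)/4$.

For admissible $\xi$, put $t=\frac1k\sum_i\xi_i\sigma_i$ and $\bar a=\frac1k\sum_i\xi_ia_i$. In the model $\mathbb E_f[\xi P]$, the goal is reached with probability $(1+t\bar a)/2$ from $s_1$ and $(1-t^2)/2$ from $s_2$. The return is thus

$$
\gamma^2H\bigl(\tfrac12+\tfrac14t(\bar a-t)\bigr).
$$

For $a=\sigma$, this equals $\gamma^2H/2$ for every $\xi$. The two weight vectors $\xi_i=1\pm\lambda\sigma_i$ are admissible, and the average of $t(\bar a-t)$ over them is $\lambda^2(\chi-1)$. Hence the dynamic loss is at least $\lambda^2\gamma^2H(1-\chi)/4$. Take expectations and use $\gamma\ge1/2$. ∎

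**Proof of Proposition 3.2.** We list rewards after subtracting $1/2$ from each, which does not affect losses. Put $x=\frac1{32}\min\{1,\mu H^2/N\}$ and $k=\lceil\max\{NH,3H/x\}\rceil$. There are an initial hub, tickets $1,\dots,k$, an absorbing goal with reward $1/2$, and an absorbing exit.

The posterior is uniform over $k$ deterministic models. In model $i$:

- At the hub, *quit* leads to the exit, and *draw* leads to ticket $i$ with reward $-x$.
- At ticket $j$, *return* leads to the hub. The action *hold* leads to the goal if $i=j$, and otherwise stays at $j$.

All other rewards are zero. At most one action at each state is uncertain, so each update is linear in $d$.

Let $\hat v\le H/2$ be the optimal value of the sampled robust MDP. Every admissible weighting gives each sampled model probability at least $h=\mu/N$. Holding a sampled ticket $j$ therefore gives $\hat v(j)\ge\gamma\bigl(hH/2+(1-h)\hat v(j)\bigr)$, so

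$$
\hat v(j)\ge\frac{hH/4}{1/H+h}\ge\tfrac18\min\{hH^2,H\}\ge4x.
$$

Drawing is worth at least $-x+4\gamma x>0$, so the policy always draws at the hub. At an unsampled ticket, holding is a self-loop in every sampled model, so the policy always returns.

The robust value under $f$ is at most the value in the mean model $\mathbb E_f[P]$. In that model, each draw is followed by another two steps later with probability at least $1-N/k\ge\gamma$. The expected discounted cost is thus at least $x/(1-\gamma^3)\ge xH/3$. The goal is entered with probability at most $1/k$ per step, so it contributes at most $H^2/(2k)\le xH/6$. Quitting has value $0$, and the loss is at least $xH/6$. ∎

## D Proofs: Section 4

**Proof of Theorem 4.1.** Fix $k$, let $2^j$ be the largest power of two dividing it, and put $x=v_{k-2^j}$. The index $k-2^j$ is a multiple of $2^{j+1}$, so $x$ depends only on the maps $\hat F_i$ with $i>j$. Conditionally on these maps, we may apply (4.1) at the points $F_j^ix$ and $F_{j+1}^ix$ for $0\le i<2^j$. Over all $k$, there are at most $2(J+1)2^J$ such points. Assume that the comparison holds at all of them.

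If $\hat F_j^ix\le F_j^ix$, then monotonicity gives $\hat F_j^{i+1}x\le\hat F_j(F_j^ix)\le F_j^{i+1}x$. The same induction applies from below. Hence

$$
F_{j+1}^{\,2^j}x\ \le\ v_k\ \le\ F_j^{\,2^j}x. \tag{D.1}
$$

Taking $k=2^J$ proves the lower bound on $u$.

Next, $k-1=(k-2^j)+2^{j-1}+\dots+2+1$, where the added sum is empty if $j=0$. Thus $v_{k-1}$ is obtained from $x$ by steps of the form (4.2) at levels $j-1,\dots,0$. Apply the lower bound in (D.1) to each of these steps, and use $F_{i+1}\ge F_j$ for $i<j$. This gives $v_{k-1}\ge F_j^{\,2^j-1}x$. Therefore

$$
v_k\le F_j\bigl(F_j^{\,2^j-1}x\bigr)\le F_jv_{k-1}\le F_0u .
$$

Also $v_0=0\le F_0u$. Taking the maximum over $k$ completes the proof. ∎

**Proof of Lemma 4.2.** Put

$$
w=\lambda\mu+1/H,\qquad c=1/2000,\qquad \tau=\frac{c\eta}{n\Gamma_1(n)},\qquad \kappa=\frac{\tau\lambda^2}{\beta}.
$$

By (4.3), $\tau\le c\eta$ and $L/(\tau n)\le2000\,\eta H$.

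*Step 1: Parameters.* Suppose that $\lambda>\eta$. Then $\beta n\ge1$, since otherwise

$$
\eta^2\ge\frac{2\lambda^2}{\lambda H+1}\ge\frac{2\eta^2}{\eta H+1}>\eta^2.
$$

It follows that $n\Gamma_1(n)\ge\lambda^2/(\beta w)$. Also $\eta wH\le\lambda/5+\eta\le2\lambda$. Hence

$$
\kappa\le c\eta w,\qquad \tau\lambda H/\beta\le2c. \tag{D.2}
$$

If $\lambda\le\eta$, we run the argument below with $\lambda$ replaced by $0$ and the same $\tau$. Then (D.2) is trivial. All variables to which $\mathcal R$ is applied have range at most $5H$, so the replacement changes each side of (a) and (b) by at most $5\eta H$. It therefore suffices to prove both claims under (D.2), with error $2001\,\eta H$.

*Step 2: Second moments.* Write $Y_a=P_{s,a}^\top y_a$ and $W_a=P_{s,a}^\top y_a^2$. Let $Y_d$ and $W_d$ be their averages under $d$. Then $Y_d^2\le W_d\le4H^2$.

If $U=Y_d+\vartheta W_d$ with $|\vartheta|\le\eta/4$, then $|U|\le1.1\sqrt{W_d}$. Under any distribution, the pair $(q,\xi)$ that Lemma B.1 gives for $U$ therefore satisfies

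$$
|q|\le2.2H,\qquad wq^2\le5V,\qquad\text{where }V=\mathbb E[\xi W_d]+H. \tag{D.3}
$$

Now consider numbers with $0\le\zeta\le1/\beta$, $\xi=\mu+\lambda\zeta$, $x^2\le2W\le8H^2$ and $|q|\le6H$. Let $X=\xi x+\lambda(1-\zeta)q$. By (D.2), $\tau|X|\le19c\le1/2$. Splitting $X$ into three terms, and using $\zeta^2\le\zeta/\beta$ and $(1-\zeta)^2\le(1+\zeta)/\beta$, gives

$$
\tau X^2\le6c\eta\mu W+6\kappa\zeta W+3\kappa(1+\zeta)q^2. \tag{D.4}
$$

Since $\kappa\le c\eta w$ and $wW\le\lambda W+4H$, this implies

$$
\tau X^2\le c\eta\bigl(6\xi W+24H\zeta+3(1+\zeta)wq^2\bigr). \tag{D.5}
$$

*Step 3: Part (a).* Let $d$ attain $G_g(y)$. Apply Lemma B.1 under $g$ to $U=Y_d+\frac\eta4W_d$, and put $X=\ell_q(U)$. Then

$$
\mathbb E_gX=\mathbb E_g[\xi U]\ge G_g(y)+\tfrac\eta4(V-H).
$$

By (D.3) and (D.5), $\tau\mathbb E_gX^2\le54c\eta V\le\eta V/4$. By (B.1), $\mathbb E_ge^{-\tau X}\le\exp(-\tau\mathbb E_gX+\tau^2\mathbb E_gX^2)$. Markov's inequality now gives, with probability at least $1-e^{-L}$,

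$$
G_{\hat g}\bigl(y+\tfrac\eta4y^2\bigr)\ge\mathbb E_{\hat g}X\ge\mathbb E_gX-\tau\mathbb E_gX^2-\frac L{\tau n}\ge G_g(y)-2001\,\eta H.
$$

*Step 4: The decision in part (b).* Maintain a distribution over pairs $(a,q)$, where $q$ is an integer with $|q|\le6H$. There are at most $13AH$ pairs, and the distribution is initially uniform. Before the $t$-th draw $P^t$, let $d_t$ be its marginal over actions and $q_t$ its mean of $q$. After the draw, set

$$
\zeta_t=\frac{\mathbf 1\{Y_{d_t}(P^t)<q_t\}}{\beta},\qquad \xi_t=\mu+\lambda\zeta_t,\qquad X_t(a,q)=\xi_tY_a(P^t)+\lambda(1-\zeta_t)q.
$$

Multiply the weight of each pair by $1+\tau X_t(a,q)$ and normalize. The output is $\bar d=\frac1n\sum_td_t$.

By (2.1), the normalizing factor is $Z_t=1+\tau\ell_{q_t}(Y_{d_t}(P^t))$. By (2.2), its conditional mean is at most $\exp(\tau G_g^{d_t}(y))$. Hence

$$
\mathbb E\prod_tZ_t\exp\bigl(-\tau G_g^{d_t}(y)\bigr)\le1.
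$$

Moreover, $\prod_tZ_t$ is the uniform average of $\prod_t(1+\tau X_t(a,q))$ over all pairs. Write $\langle\cdot\rangle$ for the average over $t=1,\dots,n$. Markov's inequality, (B.1) and concavity in $d$ show that, with probability at least $1-13AHe^{-L}$,

$$
\bigl\langle X(a,q)-\tau X(a,q)^2\bigr\rangle\le G_g^{\bar d}(y)+\frac L{\tau n}\qquad\text{for all pairs }(a,q). \tag{D.6}
$$

*Step 5: Comparison with the sample optimum.* Let $d$ attain $\hat G=G_{\hat g}(y-\frac\eta4y^2)$. Apply Lemma B.1 under $\hat g$ to $U=Y_d-\frac\eta8W_d$. Call the result $(q^*,\xi^*)$, and put $V=\mathbb E_{\hat g}[\xi^*W_d]+H$. Using $\xi^*$ in (2.2), and then $\zeta_t$ in (2.1), we obtain

$$
\hat G+\tfrac\eta8(V-H)\le\mathbb E_{\hat g}[\ell_{q^*}(U)]\le\langle\xi Y_d\rangle-\tfrac\eta8\langle\xi W_d\rangle+\lambda(1-\langle\zeta\rangle)q^*.
$$

Thus, for every $q$,

$$
\sum_ad_a\langle X(a,q)\rangle\ge\hat G-\frac{\eta H}8+M(q),
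$$

where

$$
M(q)=\tfrac\eta8\bigl(\langle\xi W_d\rangle+V\bigr)+\lambda(1-\langle\zeta\rangle)(q-q^*).
$$

By (D.6), it remains to find an integer $q$ with $|q|\le6H$ and $\tau\sum_ad_a\langle X(a,q)^2\rangle\le M(q)$.

If $\langle\zeta\rangle\le2$, round $q^*$ up or down so that the last term of $M(q)$ is nonnegative. By (D.3), $wq^2\le10V+2\le11V$. Then (D.5) gives

$$
\tau\sum_ad_a\langle X(a,q)^2\rangle\le c\eta\bigl(6\langle\xi W_d\rangle+147V\bigr)\le M(q).
$$

If $\langle\zeta\rangle>2$, take $q=-\lfloor6H\rfloor$. Then $q^*-q\ge2H$, so the last term of $M(q)$ is at least $\lambda H\langle\zeta\rangle$. By (D.2), $\kappa H\le2c\lambda$. Thus (D.4) gives

$$
\tau\sum_ad_a\langle X(a,q)^2\rangle\le6c\eta\langle\xi W_d\rangle+186\,\kappa H^2\langle\zeta\rangle\le M(q). \qquad ∎
$$

**Proof of Lemma 4.3.** Work on the joint probability space of a model $P$ and its tables. Put

$$
Y=\sum_ad_aP_{s,a}^\top y_a,\qquad \tilde Y=\sum_ad_a\tilde P_{s,a}^\top y_a,\qquad \tilde W=\sum_ad_a\tilde P_{s,a}^\top y_a^2.
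$$

Since $\mathbb E[\tilde Y\mid P]=Y$ and $\ell_q$ is concave, (2.2) gives the first claim.

For the second, we may assume $m<\infty$. Let $d$ attain $G_f(y)$, and let $\xi=\mu+\lambda\zeta$ attain $\mathcal R[\tilde Y+\frac\eta4\tilde W]$. We have $\mathbb E[\xi Y]\ge G_f(y)$ and $\mathbb E\tilde Y=\mathbb EY$. Hence

$$
G_{\tilde f}\bigl(y+\tfrac\eta4y^2\bigr)\ge G_f(y)+\tfrac\eta4\mathbb E[\xi\tilde W]-\lambda D,\qquad D=\mathbb E[\zeta(Y-\tilde Y)].
$$

It suffices to show that $\lambda D\le\frac\eta4\mathbb E[\xi\tilde W]+17\eta H$. Conditionally on $P$, the variable $\tilde Y$ is the average of i.i.d. variables $X_1,\dots,X_m\in[-2H,2H]$ with mean $Y$, one for each table. They satisfy $\frac1m\sum_lX_l^2\le\tilde W$. Put $w'=\lambda+\beta+1/H$, so that $L\lambda^2/(w'm)\le\eta^2H$ by (4.3).

*Case 1: $\lambda\le\eta$.* Then $\lambda D\le4\eta H$.

*Case 2: $\beta\ge\lambda+1/H$.* Then $\mu\ge1/2$ and $w'\le2\beta$. By Cauchy–Schwarz and $\mathbb E\zeta^2\le1/\beta$,

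$$
\lambda D\le\lambda\sqrt{\frac{\mathbb E\tilde W}{\beta m}}\le\frac{\eta\mu}4\mathbb E\tilde W+\frac{\lambda^2}{\eta\mu\beta m}\le\frac\eta4\mathbb E[\xi\tilde W]+2\eta H.
$$

*Case 3: $\lambda>\eta$ and $\beta<\lambda+1/H$.* Then $t=\eta w'/(16\lambda)$ is at most $1/(4H)$. By (B.1), $e^{-tX_l-t^2X_l^2}\le1-tX_l$. Hence $Z=mt(Y-\tilde Y-t\tilde W)$ satisfies $\mathbb Ee^Z\le1$. Jensen's inequality gives $\mathbb E[\zeta Z]\le\ln\mathbb E[\zeta e^Z]\le\ln(1/\beta)\le L$. Therefore

$$
D\le t\,\mathbb E[\zeta\tilde W]+\frac L{tm}.
$$

Since $\xi\ge(\lambda+\mu\beta)\zeta\ge(\lambda+\beta)\zeta/2$ and $\tilde W\le4H^2$, we have $w'\mathbb E[\zeta\tilde W]\le2\mathbb E[\xi\tilde W]+4H$. Substituting the value of $t$ gives $\lambda D\le\frac\eta8\mathbb E[\xi\tilde W]+17\eta H$. ∎

**Proof of Proposition 4.4.** Fix a state $s$. For (a), put $t=(B_{g,\theta+\eta}v)(s)$ and $y=\varphi_{\theta+\eta}(z-t)$. Then $G_g(y)=0$ by (B.2). Lemmas B.2 and 4.2(a) give

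$$
\varphi_\theta\bigl((B_{\hat g,\theta}v)(s)-t\bigr)=G_{\hat g}(\varphi_\theta(z-t))\ge G_{\hat g}\bigl(y+\tfrac\eta4y^2\bigr)\ge-b/2.
$$

For (b), put $t=(B_{g,\theta}v)(s)$ and $y=\varphi_\theta(z-t)$. Again $G_g(y)=0$. Lemmas B.2 and 4.2(b) give

$$
\varphi_{\theta+\eta}\bigl((B_{\hat g,\theta+\eta}v)(s)-t\bigr)\le G_{\hat g}\bigl(y-\tfrac\eta4y^2\bigr)\le G_g^{\bar d}(y)+b/2\le b/2.
$$

In both cases, use $\varphi(0)=0$ and $\varphi'\ge1/2$ on $[-H,H]$, and take a union bound over states. Part (c) follows like (a), using Lemma 4.3. ∎

## E Proofs: Section 5

**Proof of Theorem 5.1.** Put $\Theta=(2J+5)\eta$. Since $\Theta H^2=O(\sqrt{J^3LH^3\Gamma})$, it suffices to prove the theorem with error $O(\Theta H^2)$. If $\Theta H>1/5$, this holds for $\underline v=0$. Otherwise $N\ge J+2$, because $\Gamma\ge1/N$. Thus $n\ge N/(2(J+2))$ and $\Gamma_1(n)\le2(J+2)\Gamma_1(N)$, so (4.3) holds.

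*The iteration.* Define

$$
F_jv=\bigl(B_{\tilde f,(2j+2)\eta}\,v-2jb\bigr)_+,\qquad j=0,\dots,J+1.
$$

These maps decrease in $j$ by Lemma B.2. Proposition 4.4(a) and (b), with $g=\tilde f$, give (4.1) with $p=14SAHe^{-L}$. On the event of Theorem 4.1,

$$
F_{J+1}^{\,2^J}0\le u\le B_{\tilde f,2\eta}u. \tag{E.1}
$$

*The policy.* The last batch is independent of $u$, so we condition on $u$. At a state $s$, put $y_a=r_{s,a}+\gamma u-u(s)$ and $y'=\varphi_{2\eta}(y)$. By (E.1) and (B.2), $G_{\tilde f}(y')\ge0$. Inequality (B.3) also holds at $\theta=0$, with $\varphi_0(x)=x$. Applying it twice gives

$$
y-\tfrac\eta4y^2\ge\varphi_\eta(y)\ge y'+\tfrac\eta4y'^2.
$$

By Lemma 4.3 and both parts of Lemma 4.2, except with probability $p$, all states satisfy

$$
G_f^{\hat\pi(s)}(y)\ge G_{\tilde f}^{\hat\pi(s)}(y)\ge G_{\hat g_{J+1}}\bigl(y'+\tfrac\eta4y'^2\bigr)-b/2\ge G_{\tilde f}(y')-b\ge-b.
$$

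That is, $T^{\hat\pi}u\ge u-b$. Iterating gives $v^{\hat\pi}\ge u-bH=\underline v$. The total failure probability is at most $3(J+1)2^Jp=\delta$.

*The cost of pessimism.* Put $b'=(2J+3)b$ and $Fv=(B_{f,\Theta}v-b')_+$. Proposition 4.4(c) gives $F_{J+1}\ge F$.

On $[0,H]$, the function $\varphi=\varphi_\Theta$ is concave, vanishes at $0$, and has derivative in $[1-\Theta H,1]$. For $r\in[0,1]$ and $x\in[0,H]$, it follows that

$$
\varphi(r+\gamma x)\ge\varphi(\gamma x)+r(1-\Theta H)\ge r+\gamma\varphi(x)-\Theta H.
$$

Consequently,

$$
\varphi(Fv)\ge\varphi(B_{f,\Theta}v)-b'\ge T(\varphi(v))-\Theta H-b'.
$$

Induction on $k$ now gives

$$
F^k0\ge\varphi(F^k0)\ge T^k0-H(\Theta H+b')\ge v^\star-\gamma^kH-H(\Theta H+b').
$$

At $k=2^J$, we have $\gamma^kH\le H/N\le\Theta H^2$. Together with (E.1) and $b\le b'=O(\Theta H)$, this yields $v^\star-\underline v=O(\Theta H^2)$. ∎

**Proof of Theorem 5.2.** We first build an MDP that amplifies a difference in the worst-case bias of a coin. We then choose one pair of posteriors for each term of $\Gamma$. Table entries are conditionally independent throughout, and $\gtrsim$ hides absolute constants.

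*The MDP.* Let $h=\lceil H\rceil$. There are states $(t,k)$ for $0\le k\le t\le h$. When $t<h$, both actions give reward zero and lead to $(t+1,k+1)$ with probability $X_{t,k}$, and otherwise to $(t+1,k)$. State $(h,k)$ is absorbing, with a reward $\psi(k)\in[0,1]$ that is nonincreasing in $k$.

Under the posterior, each $X_{t,k}$ has the law of a variable $X$. Define its *worst-case bias* as $x=-\mathcal R[-X]$. Backward induction shows that the robust value of $(t,k)$ is

$$
\gamma^{h-t}H\,\mathbb E\,\psi\bigl(k+\mathrm{Bin}(h-t,x)\bigr).
$$

Consider two posteriors with worst-case biases $x<y$. Put $\Delta=y-x$ and $\sigma^2=hy(1-x)$. Let $I$ be the set of integers in $[(h-1)x-2\sigma,\ (h-1)y+2\sigma]$, and set $\psi(k)=|\{i\in I:i\ge k\}|/|I|$. For $p\in[x,y]$, Chebyshev's inequality gives

$$
-\frac{d}{dp}\mathbb E\,\psi(\mathrm{Bin}(h,p))=\frac h{|I|}\,\mathbb P[\mathrm{Bin}(h-1,p)\in I]\ge\frac{3h}{4(h\Delta+4\sigma+1)}.
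$$

We have $\sigma\le\sqrt{hy(1-y)}+(1+h\Delta)/2$ and $\gamma^h\ge1/8$. Integrating over $p$, the two values of state $(0,0)$ differ by

$$
D\gtrsim H\min\Biggl\{1,\ \Delta\sqrt{\frac{H}{y(1-y)+1/H}}\Biggr\}. \tag{E.2}
$$

Add an initial state with two actions, both with reward zero. One leads to $(0,0)$. The other leads to an absorbing state whose value is the midpoint of these two values. The wrong action loses $\gamma D/2$. If the two laws of the data are within $1/4$ in total variation, then under one of the posteriors the algorithm puts expected probability at least $3/8$ on the wrong action. Its expected loss is then $\gtrsim D$.

*The second term of $\Gamma_1$.* Let all $X_{t,k}$ equal one Bernoulli($p$) variable. Its worst-case bias is $\mu p+\lambda\min\{p/\beta,1\}$. Compare $p=\beta$ with $p=(1-\epsilon)\beta$, where $\epsilon=1/(4\sqrt{\max\{\beta N,1\}})$.

The data are a function of $N$ Bernoulli draws, whose laws have Kullback–Leibler divergence at most $2N\beta\epsilon^2\le1/8$. Pinsker's inequality bounds the total variation by $1/4$. Here $y=\lambda+\mu\beta\ge\lambda$, $1-y\le\mu$ and $\Delta=\epsilon y$. Therefore

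$$
\frac{\Delta^2}{y(1-y)+1/H}\ge\frac{\epsilon^2y^2}{y\mu+1/H}\ge\frac{\epsilon^2\lambda^2}{\lambda\mu+1/H},
$$

and (E.2) gives the required bound.

*The term $1/N$.* If $\lambda>1/2$, the second term of $\Gamma_1$ is already at least $1/(3N)$. If $\lambda\le1/2$, use the same construction with $p=1/2$ and $p=1/2-1/(8\sqrt N)$. The divergence is at most $1/16$, and $\Delta\ge1/(16\sqrt N)$. Apply (E.2).

*The term $\Gamma_2$.* We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate for polynomial approximation of $|x|$, which is also stated there. For each even $k\ge2$, they give two symmetric distributions on $[-1,1]$ whose first $k$ moments agree and whose first absolute moments differ by $\gtrsim1/k$.

Let $Z$ follow one of these distributions. Let the $X_{t,\cdot}$ be independent across states, with

$$
X=\begin{cases}\frac12+\frac Z{4\sqrt m}&\text{with probability }2\beta,\\[2pt] 0&\text{otherwise.}\end{cases}
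$$

By symmetry of $Z$, the worst-case bias is $\mu\beta+\lambda\bigl(\frac12+\frac{\mathbb E|Z|}{4\sqrt m}\bigr)$. Hence $y\le\lambda+\beta$ and $\Delta\gtrsim\lambda/(k\sqrt m)$.

For each model and uncertain state, the learner sees $2m$ coin flips, which we encode as $\varepsilon_l\in\{\pm1\}$. Given $X\ne0$, their density with respect to fair coins is $\mathbb E_Z\prod_l\bigl(1+Z\varepsilon_l/(2\sqrt m)\bigr)$. The monomials in $\varepsilon$ are orthonormal, so the squared $L^2$ distance between the two densities is at most

$$
4\sum_{j>k}\binom{2m}j(4m)^{-j}\le4\cdot2^{-k}.
$$

Each block of flips therefore contributes at most $2^{-k/2}$ to the total variation. There are at most $Nh^2$ independent blocks. Choose the smallest even $k$ with $2^{k/2}\ge4Nh^2$, so that $k=O(\ln(NH))$. Then (E.2) gives

$$
D\gtrsim\frac{\min\{H,\sqrt{H^3\Gamma_2(m)}\}}{\ln(NH)}.
$$

Choosing the construction for the largest of the three terms of $\Gamma$ completes the proof. ∎

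## F Related Work

**Sampled posteriors.** The three objectives and the linear program for the soft-robust update are due to Lobo et al. (2020). Lobo et al. (2023) bound the number of posterior samples needed for a single value-at-risk update at a fixed value function. Ma et al. (2024) give sample sizes for the one-step problems that arise in Bayesian composite risk control. Gordy and Juneja (2010) study the allocation between outer and inner samples in one-period risk measurement. We are not aware of an earlier minimax characterization for policies computed from sampled posteriors.

**Risk-neutral MDPs.** The rate $H^3/\epsilon^2$ per state–action pair goes back to Azar et al. (2013). Agarwal et al. (2020), Li et al. (2020), and Zurek and Chen (2026) prove increasingly sharp guarantees for empirical MDPs whose rows are sampled independently. Variance-reduced value iteration instead estimates differences of iterates from fresh samples (Sidford et al., 2018; Jin et al., 2024). The preprint arXiv:2612.20059 reaches the full range of accuracies by decomposing these differences dyadically, and it is the closest work in method. Analyses based on fresh samples often tolerate dependent rows, so we do not claim the rate at $\lambda=0$ as new. Theorem 4.1 forms no differences. It reruns whole blocks of iterations and uses only monotonicity, which is why it applies to soft-robust updates.

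**Iterated risk measures.** Iterated CVaR with a generative model corresponds to the SA-rectangular case with $\lambda=1$, deterministic models and independent rows. For small $\beta$, Deng et al. (2025) prove an upper bound of order $H^4/(\beta^2\epsilon^2)$ and a lower bound of order $H^4/(\beta\epsilon^2)$ per pair. Mortensen and Talebi (2026) study optimized certainty equivalents with a generative model. That setting has neither dependent rows nor a second level of sampling.

**Techniques.** Sidford et al. (2018) also certify a policy through a one-sided Bellman inequality. Exponential utilities in MDPs are due to Howard and Matheson (1972). Using one source of randomness per dyadic level resembles the generator of Nisan (1992), and the binary indexing in (4.2) resembles the tree mechanism of Dwork et al. (2010). The update in Lemma 4.2(b) is the Prod algorithm of Cesa-Bianchi et al. (2007), and its analysis uses the link between regret and martingale bounds (Rakhlin and Sridharan, 2017). The static half of Proposition 3.1 is a standard no-free-lunch argument. Theorem 5.2 uses Le Cam's method and the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).
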